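# A Short Proof of the Best-Mixture Regret Bound for Sparse-Low-Rank FTRL

Claude

*Autonomous unpublished manuscript*

## Abstract

SLR-FTRL plays a convex combination of two FTRL learners, one with a diagonal preconditioner and one with a full-matrix preconditioner. Its main theorem bounds the regret by $\min_{\alpha^*}\{\alpha^*R_T^L+(1-\alpha^*)R_T^S\}$ plus an overhead of $\sqrt{2V_T\ln(T+1)}+O(GB_w\ln T)$. We show that the printed update of the mixing coefficient must be corrected, since it violates this bound in dimension one. With that single line replaced by regret matching, we prove the full bound from first principles in about a page. The proof expands three squares: one for the preconditioners, one for the FTRL iterates, and one for the mixture. It covers both learners at once and uses no operator concavity, matrix calculus, or coin-betting theorem. It also lowers the overhead to $\sqrt{V_T}$ and removes the assumption of bounded iterates.

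## 1 Introduction

An adaptive gradient method is only as good as the fit between its preconditioner and the gradients it meets. Diagonal AdaGrad suits sparse gradients, while full-matrix AdaGrad suits gradients near a low-dimensional subspace (Duchi et al., 2011; McMahan & Streeter, 2010). The paper *Adaptive Online Convex Optimization via Sparse-Low-Rank Gradient Decomposition*, cited below as [SLR], runs one learner of each kind and mixes their predictions. Its Theorem 1 states that the mixture nearly matches the better of two explicit bounds, $R_T^L$ and $R_T^S$.

The argument in [SLR] rests on four lemmas: a general FTRL bound, a full-matrix trace bound, a diagonal bound, and a mixing guarantee quoted from the coin-betting literature. In this paper we replace them by two short computations. The main observation is that consecutive preconditioners $H$ and $K=H+\Delta$ satisfy

$$K\Delta+\Delta K=(K^2-H^2)+\Delta^2 .$$

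Both matrix facts that the analysis needs can be read off this identity. Testing it on an eigenvector of $\Delta$ shows that the preconditioners increase. Taking its trace against $K^{-1}$ gives the AdaGrad trace inequality. Table 1 compares the two arguments.

Table 1: Ingredients and conclusions of the two analyses.

| | [SLR] | This paper |
|---|---|---|
| Preconditioners increase | operator monotonicity, quoted | the identity above |
| Full-matrix trace bound | operator concavity, Fréchet derivative | the same identity |
| Diagonal bound | separate lemma | the same identity |
| FTRL step | expansion with a changing metric, then completing a square | one square in a fixed metric |
| Mixing | coin-betting reduction, quoted | Pythagoras' theorem |
| Overhead | $\sqrt{2V_T\ln(T+1)}+O(GB_w\ln T)$ | $\sqrt{V_T}$ |
| Iterate bound $B_w$ | assumed | not needed |

One qualification is necessary. **Read literally, with the update printed on Line 19 of its Algorithm 1, Theorem 1 of [SLR] is false** (Theorem 2 below). What we prove is the same inequality, with the same $R_T^L$ and $R_T^S$ and under fewer assumptions, after correcting that line. The decomposition, the preconditioners, the two learners and the convex combination are unchanged.

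Our contributions are the following.

- **Short proof.** One lemma bounds both learners and a second bounds the cost of mixing. Neither invokes anything beyond the spectral theorem.
- **Upper bound.** The resulting inequality is stronger than the one stated in [SLR]. Its first half holds for every mixing rule.
- **Lower bound.** The printed rule can have linear regret. Neither changing its sign nor inserting the coin-betting wealth factor repairs the bound.

## 2 Related Work

We know of no analysis of SLR-FTRL other than [SLR]. The ingredients come from two older lines of work.

### 2.1 Analyses of Adaptive Preconditioning

The trace inequality for full-matrix AdaGrad is due to Duchi et al. (2011), who derive it from the concavity of $\operatorname{tr}(X^{1/2})$. The closest earlier simplification is that of Gupta et al. (2017), which also treats diagonal and full matrices together. It identifies each preconditioner as the minimizer of a matrix potential, applies the be-the-leader lemma, and quotes the Löwner–Heinz theorem for monotonicity. Our identity takes the place of these three steps.

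Proving monotonicity of the square root by examining the eigenvalues of a difference is classical; see Aouichaoui & Mortad (2023). Gratton & Toint (2026) use a related factorization of $K^2-H^2$ to obtain a trace inequality in the opposite direction. Our FTRL potential is the standard one for dual averaging and appears in [SLR]. From [SLR] we also take the splitting of the gradient and the telescoping of $\operatorname{tr}H_t^{-1}$, although we apply them in the opposite order.

### 2.2 Combining Online Learners

The mixing step of [SLR] appeals to the Krichevsky–Trofimov (KT) bettor of Orabona & Pál (2016). Cutkosky (2019) combines learners by adding their iterates. That method needs each learner to have small regret against the origin, which fails in the example of Theorem 2.

We use regret matching (Hart & Mas-Colell, 2000), whose analysis goes back to Blackwell (1956); see also Cesa-Bianchi & Lugosi (2006, Section 2.1). Lemma 2 is this classical argument for two experts. Our point is that it already gives more than the bound of [SLR] requires.

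## 3 Preliminaries and Problem Setup

### 3.1 Notation

The Euclidean norm is $\|v\|$, and $\|v\|_A^2=v^\top Av$ for a positive semidefinite matrix $A$. The order on symmetric matrices is $\preceq$, and $[z]_+$ is the coordinatewise positive part of $z$. For $H\succ0$,

$$\tfrac12\|y\|_{H^{-1}}^2=\max_{u}\Big\{-\langle y,u\rangle-\tfrac12\|u\|_H^2\Big\},\tag{1}$$

because the left side exceeds the expression in braces by $\frac12\|u+H^{-1}y\|_H^2$. In particular, $0\prec H\preceq K$ implies $K^{-1}\preceq H^{-1}$.

### 3.2 Online Convex Optimization Protocol

In round $t=1,\dots,T$ the learner plays $w_t\in\mathbb R^d$, pays $f_t(w_t)$, and receives $g_t\in\partial f_t(w_t)$. For convex losses and any $w^*\in\mathbb R^d$,

$$\mathrm{Regret}_T(w^*):=\sum_{t=1}^T\big(f_t(w_t)-f_t(w^*)\big)\le\sum_{t=1}^T\langle g_t,w_t-w^*\rangle.\tag{2}$$

We put $\Sigma_t=g_1+\dots+g_t$ and $\Sigma_0=0$. After seeing $g_t$, a decomposition routine returns vectors $\hat S_t,\hat L_t\in\mathbb R^d$, with residual $E_t=g_t-\hat S_t-\hat L_t$.

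### 3.3 Assumptions

**Assumption 1** (Convexity). *Each $f_t:\mathbb R^d\to\mathbb R$ is convex.*

**Assumption 2** (Bounded Gradients). *$\|g_t\|\le G$ in every round.*

**Assumption 3** (Decomposition Error). *$\sum_{t=1}^T\|E_t\|^2\le\mathcal E_T^2$.*

These are Assumptions 1, 2, 4(iii) and 5 of [SLR]. We do not use its conditions on sparsity, rank, or the size of the iterates.

## 4 Algorithm: SLR-FTRL with Corrected Mixing

---

**Algorithm 1** SLR-FTRL with regret matching

**Require:** $\delta>0$ and a decomposition routine. Set $w_1^L=w_1^S=0$, $\alpha_1=\frac12$, $z_0=(0,0)$.

For $t=1,\dots,T$:

1. Play $w_t=\alpha_tw_t^L+(1-\alpha_t)w_t^S$. Receive $g_t$ and compute $\hat S_t,\hat L_t$.
2. Set $M_t=\big(\delta I+\sum_{\tau\le t}\hat L_\tau\hat L_\tau^\top\big)^{1/2}$ and $w_{t+1}^L=-M_t^{-1}\Sigma_t$.
3. Set $D_t=\operatorname{diag}\big((\delta+\sum_{\tau\le t}\hat S_{\tau,j}^2)^{1/2}\big)_{j\le d}$ and $w_{t+1}^S=-D_t^{-1}\Sigma_t$.
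4. Set $\rho_t=\big(\langle g_t,w_t-w_t^L\rangle,\ \langle g_t,w_t-w_t^S\rangle\big)$ and $z_t=(z_t^L,z_t^S)=z_{t-1}+\rho_t$.
5. Set $\alpha_{t+1}=\dfrac{[z_t^L]_+}{[z_t^L]_++[z_t^S]_+}$, or $\alpha_{t+1}=\frac12$ if the denominator is zero.

---

Steps 1–3 are those of [SLR]. Step 4 records the regret of the mixture against each learner. As in [SLR], we write

$$\ell_t=\langle g_t,w_t^L-w_t^S\rangle,\qquad V_T=\sum_{t=1}^T\ell_t^2 .$$

Step 5 is the correction. Given a bound $B_w$ on the norms of both learners' iterates, the rule printed in [SLR] is

$$\alpha_t=\mathrm{Clip}_{[0,1]}\big(\tfrac12+\tfrac12\beta_t\big),\qquad \beta_t=\frac1t\sum_{\tau<t}c_\tau,\qquad c_t=\frac{\ell_t}{2GB_w}.\tag{3}$$

Here $\beta_t$ is the KT betting fraction of the coins $c_\tau$. Step 5 can be described in the same language. Give each learner its own coin, namely its coordinate of $\rho_t/(2GB_w)$, and weight the learners by the positive parts of their KT fractions. The normalizing factors cancel, which is why $B_w$ disappears. Both rules cost $O(d)$ per round.

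## 5 Theoretical Analysis

We state two lemmas, the main bound, the lower bound for rule (3), and a corollary. The proofs are in Appendix A.

### 5.1 Supporting Lemmas

**Lemma 1** (Regret of Either Learner). *Let $\|g_t\|\le G$ and let $v_1,\dots,v_T\in\mathbb R^d$ be arbitrary. Take either $Q_t=v_tv_t^\top$ for all $t$, or $Q_t=\operatorname{diag}(v_{t,j}^2)_{j\le d}$ for all $t$. Put $H_t=(\delta I+\sum_{\tau\le t}Q_\tau)^{1/2}$ and $x_t=-H_{t-1}^{-1}\Sigma_{t-1}$. Then for every $u\in\mathbb R^d$,*

$$\sum_{t=1}^T\langle g_t,x_t-u\rangle\le\tfrac12\|u\|_{H_T}^2+2\operatorname{tr}(H_T-H_0)+\frac{G^2d}{2\sqrt\delta}+\frac1{\sqrt\delta}\sum_{t=1}^T\|g_t-v_t\|^2.\tag{4}$$

**Lemma 2** (Cost of Mixing). *Algorithm 1 satisfies $\max\{z_T^L,z_T^S\}\le\sqrt{V_T}$.*

### 5.2 Main Result: Regret Bound for SLR-FTRL

Let $\hat{\mathbf G}_T^L=\sum_t\hat L_t\hat L_t^\top$ and $(\hat{\mathbf G}_T^S)_{jj}=\sum_t\hat S_{t,j}^2$, and let $\mathcal J$ be the union of the supports of the $\hat S_t$. The quantities defined in equations (12) and (13) of [SLR] are

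$$R_T^L=\tfrac12\|w^*\|_{M_T}^2+2\operatorname{tr}\big((\delta I+\hat{\mathbf G}_T^L)^{1/2}\big)-2d\sqrt\delta+\frac{G^2d}{\sqrt\delta}+\frac4{\sqrt\delta}\Big(\sum_t\|\hat S_t\|^2+\mathcal E_T^2\Big),$$

$$R_T^S=\tfrac12\|w^*\|_{D_T}^2+2\sum_{j\in\mathcal J}\big(\delta+(\hat{\mathbf G}_T^S)_{jj}\big)^{1/2}-2|\mathcal J|\sqrt\delta+\frac{G^2d}{\sqrt\delta}+\frac4{\sqrt\delta}\Big(\sum_t\|\hat L_t\|^2+\mathcal E_T^2\Big).$$

**Theorem 1** (Main Result). *Let Assumptions 1–3 hold, and let $T\ge1$ and $w^*\in\mathbb R^d$. However the coefficients $\alpha_t\in[0,1]$ are chosen,*

$$\mathrm{Regret}_T(w^*)\le\min\{R_T^L+z_T^L,\ R_T^S+z_T^S\}.\tag{5}$$

*With the coefficients of Algorithm 1,*

$$\mathrm{Regret}_T(w^*)\le\min_{\alpha^*\in[0,1]}\{\alpha^*R_T^L+(1-\alpha^*)R_T^S\}+\sqrt{V_T}.\tag{6}$$

*In particular, Algorithm 1 satisfies the bound stated in Theorem 1 of [SLR],*

$$\mathrm{Regret}_T(w^*)\le\min_{\alpha^*\in[0,1]}\{\alpha^*R_T^L+(1-\alpha^*)R_T^S\}+\sqrt{2V_T\ln(T+1)}+O(GB_w\ln T),\tag{7}$$

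*and the last term may be taken to be zero.*

*Remark* 1 (Other mixing rules). The guarantee asserted in Lemma 5 of [SLR] says exactly that $z_T^L$ and $z_T^S$ are at most the overhead in (7). Hence (5) yields (7) for every mixing rule that meets this guarantee, whether or not it is based on betting.

*Remark* 2 (Two further repairs). Equation (17) of [SLR] is obtained by subtracting one inequality from another. It fails for some $w^*$ whenever $H_t=H_{t-1}$ and $g_t\ne0$. We avoid it by introducing the comparator only at time $T$. The lag estimate of [SLR] also needs $\|\hat S_t\|,\|\hat L_t\|\le G$, which a general decomposition routine need not satisfy. Lemma 1 places no condition on $v_t$.

### 5.3 Lower Bound for the Printed Mixing Rule

The next result explains why the correction is needed. It is not used in the proof of Theorem 1.

**Theorem 2** (Linear Regret). *Let $d=G=\delta=1$, let $T$ be even, and take $f_t(w)=(-1)^{t-1}w$ and $w^*=0$. Run Steps 1–3 with the decomposition of [SLR] for sparsity $s=1$ and rank $r=0$, so that $\hat S_t=g_t$ and $\hat L_t=0$. Mix by either of the following rules, with either fixed sign:*

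*(a) $\alpha_t=\mathrm{Clip}_{[0,1]}(\frac12\pm\frac12\beta_t)$, with $B_w=1$;*

*(b) $\alpha_t=\mathrm{Clip}_{[0,1]}(\frac12\pm\frac12\beta_tW_{t-1})$, with $B_w=\sqrt T$ and KT wealth $W_t=\prod_{\tau\le t}(1+\beta_\tau c_\tau)$.*

*Then all assumptions of [SLR] hold and $\mathrm{Regret}_T(0)\ge T/8$. For any absolute constant in its last term, the right side of (7) is $O(\sqrt T\ln T)$.*

Case (a) with the plus sign is exactly the printed algorithm.

### 5.4 Corollary

**Corollary 3** (Bounded Iterates and Pure Structure). *Under Assumptions 1–3, if $\|w_t^L\|,\|w_t^S\|\le B_w$ for all $t\le T$, then Algorithm 1 satisfies*

$$\mathrm{Regret}_T(w^*)\le\min\{R_T^L,R_T^S\}+2GB_w\sqrt T$$

*without knowing $B_w$. The last term of $R_T^S$ can be omitted if $(\hat S_t,\hat L_t)=(g_t,0)$ for all $t$. The last term of $R_T^L$ can be omitted if $(\hat S_t,\hat L_t)=(0,g_t)$ for all $t$.*

## 6 Conclusion

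Once its mixing step is corrected, SLR-FTRL satisfies the best-mixture bound for elementary reasons. One matrix identity controls both preconditioners, and one orthogonality relation controls the mixture. The cross-contamination sums in $R_T^L$ and $R_T^S$ remain. For fixed $\delta$ they can both grow linearly on sequences that have both kinds of structure, and we have not addressed that limitation.

## References

[SLR] *Adaptive Online Convex Optimization via Sparse-Low-Rank Gradient Decomposition.* Manuscript.

M. A. Aouichaoui and M. H. Mortad. The square root theorem for positive semidefinite matrices and their monotonicity. arXiv:2305.11187, 2023.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

A. Cutkosky. Combining online learning guarantees. *COLT*, 2019. arXiv:1902.09003.

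J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12:2121–2159, 2011.

S. Gratton and Ph. L. Toint. A unified convergence theory for adaptive first-order methods in the nonconvex case, including AdaNorm, full and diagonal AdaGrad and adaptive Muon. arXiv:2604.17423, 2026.

V. Gupta, T. Koren, and Y. Singer. A unified approach to adaptive regularization in online and stochastic optimization. arXiv:1706.06569, 2017.

S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68:1127–1150, 2000.

H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. *COLT*, 2010. arXiv:1002.4908.

F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016. arXiv:1602.04128.

## A Proofs

### A.1 Proof of Lemma 1 (Regret of Either Learner)

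*Proof.* Fix $t$ and write $H=H_{t-1}$, $K=H_t$ and $\Delta=K-H$. Expanding $H^2=(K-\Delta)^2$ and using $K^2-H^2=Q_t$ gives

$$K\Delta+\Delta K=Q_t+\Delta^2\succeq0.\tag{8}$$

If $\Delta y=\lambda y$ with $y\neq0$, then (8) gives $2\lambda\,y^\top Ky\ge0$, so $\lambda\ge0$. Thus the preconditioners increase from $H_0=\sqrt\delta\,I$, and by (1),

$$K^{-1}\preceq H^{-1}\preceq\delta^{-1/2}I.\tag{9}$$

Multiplying (8) by $K^{-1}$ and taking traces gives

$$2\operatorname{tr}\Delta=\operatorname{tr}(K^{-1}Q_t)+\operatorname{tr}(\Delta K^{-1}\Delta)\ge\operatorname{tr}(K^{-1}Q_t)=\|v_t\|_{K^{-1}}^2.\tag{10}$$

In the diagonal case, the last equality holds because $K$ is diagonal too.

Let $\Phi_t=\frac12\|\Sigma_t\|_{H_t^{-1}}^2$. By (9) and the definition of $x_t$,

$$\Phi_t\le\tfrac12\|\Sigma_{t-1}+g_t\|_{H^{-1}}^2=\Phi_{t-1}-\langle g_t,x_t\rangle+\tfrac12\|g_t\|_{H^{-1}}^2 .$$

Every $P\succeq0$ satisfies $\frac12\|a+b\|_P^2\le\|a\|_P^2+\|b\|_P^2$ and $\|a\|_P^2\le\|a\|^2\operatorname{tr}P$. Together with (9) and (10), these give

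$$\begin{aligned}
\langle g_t,x_t\rangle+\Phi_t-\Phi_{t-1}
&\le\tfrac12\|g_t\|_{K^{-1}}^2+\tfrac12\|g_t\|_{H^{-1}-K^{-1}}^2\\
&\le\|v_t\|_{K^{-1}}^2+\|g_t-v_t\|_{K^{-1}}^2+\tfrac{G^2}2\operatorname{tr}(H^{-1}-K^{-1})\\
&\le2\operatorname{tr}(H_t-H_{t-1})+\delta^{-1/2}\|g_t-v_t\|^2+\tfrac{G^2}2\operatorname{tr}(H_{t-1}^{-1}-H_t^{-1}).
\end{aligned}$$

Sum over $t$. The potential and both traces telescope, with $\Phi_0=0$ and $\operatorname{tr}(H_0^{-1}-H_T^{-1})\le d/\sqrt\delta$. Finally, (1) gives $\Phi_T\ge-\langle\Sigma_T,u\rangle-\frac12\|u\|_{H_T}^2$, and (4) follows. □

### A.2 Proof of Lemma 2 (Cost of Mixing)

*Proof.* By Step 1, $\rho_t=\ell_t\,(\alpha_t-1,\ \alpha_t)$, so $\|\rho_t\|^2\le\ell_t^2$. By Step 5, $[z_{t-1}]_+$ is a multiple (possibly zero) of $(\alpha_t,\ 1-\alpha_t)$, so it is orthogonal to $\rho_t$. Since $z_t\le[z_{t-1}]_++\rho_t$ coordinatewise,

$$\|[z_t]_+\|^2\le\|[z_{t-1}]_++\rho_t\|^2=\|[z_{t-1}]_+\|^2+\|\rho_t\|^2\le\|[z_{t-1}]_+\|^2+\ell_t^2 .$$

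Hence $\|[z_T]_+\|^2\le V_T$, and each coordinate of $z_T$ is at most $\sqrt{V_T}$. □

### A.3 Proof of Theorem 1 (Main Result)

*Proof.* Apply Lemma 1 twice with $u=w^*$.

In the full-matrix case take $v_t=\hat L_t$, so that $H_t=M_t$ and $x_t=w_t^L$. Then $\|g_t-v_t\|^2\le2\|\hat S_t\|^2+2\|E_t\|^2$ and $\operatorname{tr}(M_T-M_0)=\operatorname{tr}\big((\delta I+\hat{\mathbf G}_T^L)^{1/2}\big)-d\sqrt\delta$. The right side of (4) is therefore at most $R_T^L$.

In the diagonal case take $v_t=\hat S_t$, so that $H_t=D_t$ and $x_t=w_t^S$. Then $\|g_t-v_t\|^2\le2\|\hat L_t\|^2+2\|E_t\|^2$ and $\operatorname{tr}(D_T-D_0)=\sum_{j\in\mathcal J}(\delta+(\hat{\mathbf G}_T^S)_{jj})^{1/2}-|\mathcal J|\sqrt\delta$. The right side of (4) is therefore at most $R_T^S$.

By (2), for each $i\in\{L,S\}$,

$$\mathrm{Regret}_T(w^*)\le\sum_t\langle g_t,w_t^i-w^*\rangle+\sum_t\langle g_t,w_t-w_t^i\rangle\le R_T^i+z_T^i .$$

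This is (5). Lemma 2 now gives (6), since the minimum over $\alpha^*$ equals $\min\{R_T^L,R_T^S\}$. Inequality (7) follows because $2\ln(T+1)\ge2\ln2>1$. □

### A.4 Proof of Theorem 2 (Linear Regret)

*Proof.* Here $g_t=(-1)^{t-1}$, $M_t=1$ and $D_t=\sqrt{t+1}$. In odd rounds $\Sigma_{t-1}=0$, so both learners play $0$. In even rounds $\Sigma_{t-1}=1$, so $w_t^L=-1$ and $w_t^S=-t^{-1/2}$.

The losses are linear, the gradients are $1$-sparse with norm $1$, the decomposition is exact with zero low-rank part, and all iterates have norm at most $1\le B_w$. Thus the assumptions of [SLR] hold with $\mathcal E_T=0$.

We have $\ell_t=0$ for odd $t$ and $\ell_t=1-t^{-1/2}$ for even $t$. Hence $V_T\le T/2$ and $|c_t|,|\beta_t|\le1/(2B_w)$. Since $R_T^S=2\sqrt{T+1}-1$, the right side of (7) is at most

$$2\sqrt{T+1}+\sqrt{T\ln(T+1)}+O(B_w\ln T)=O(\sqrt T\ln T).$$

In case (a), $|\beta_t|\le\frac12$. In case (b), $0<W_{t-1}\le(1+\frac1{4T})^T\le e^{1/4}$, so $|\beta_tW_{t-1}|\le e^{1/4}/(2\sqrt T)\le\frac12$ because $T\ge2$. In both cases $\alpha_t\ge\frac14$ for all $t$, and

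$$\mathrm{Regret}_T(0)=\sum_{t\text{ even}}\big(\alpha_t+(1-\alpha_t)t^{-1/2}\big)\ge\frac T8 .\qquad\square$$

### A.5 Proof of Corollary 3 (Bounded Iterates and Pure Structure)

*Proof.* Cauchy–Schwarz gives $|\ell_t|\le2GB_w$, so $\sqrt{V_T}\le2GB_w\sqrt T$ in (6). In either pure case $E_t=0$ for all $t$, so we may take $\mathcal E_T=0$, and the indicated term vanishes. □
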